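\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill\ensuremath{\square}}
\newcommand{\pf}[1]{\medskip\noindent\emph{#1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Zh}{\widehat Z}
\newcommand{\Ih}{\widehat I}
\newcommand{\wt}{\widetilde w}
\newcommand{\one}{\mathbf{1}}

\title{Consistency of Optimized Auxiliary Particle Filters:\\
necessary and sufficient conditions on the proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimized auxiliary particle filter (OAPF) draws $M$ particles from a mixture proposal $\psi_t$ that may depend on all earlier particles in any way. Branchini and Elvira showed that its likelihood estimator is unbiased, and stated that it converges almost surely under a finite variance assumption. In this work, we show that this assumption is not sufficient, and we determine exactly which proposals give a consistent estimator. The estimator converges in probability if and only if $M\psi_t\to\infty$ in measure under each smoothing marginal. It converges almost surely, however the runs are coupled, if and only if a series built from the tails of the weights is finite. For proposals comparable to fixed densities, almost sure convergence is equivalent to a finite R\'enyi divergence of order $1+1/k$ for every set of $k$ time steps. We also determine the finite-sample Hellinger error up to universal constants, at every horizon. As an application, the kernel selection rule recommended for the OAPF is consistent in probability when it keeps $o(M)$ kernels, but in a stochastic volatility model its almost sure convergence breaks down at persistence $2/3$.
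\end{abstract}

\section{Introduction}
Particle filters (PFs) approximate the filtering distributions and the likelihood of a state-space model with weighted samples. In the bootstrap PF \citep{gordon} and the auxiliary PF \citep{pitt}, the proposal is a fixed function of the previous particle approximation, and the usual convergence theory relies on this form \citep{delmoral,douc}. The optimized auxiliary particle filter (OAPF) of \citet{be} drops the restriction. It selects kernels by ranking the particles and finds their mixture weights by convex optimization. The resulting proposal need not converge as the number of particles grows, and the importance weights need not be bounded.

The main theorem of \citet{be} states that the likelihood estimator is unbiased and almost surely consistent for all proposals with the right support and finite variance. Unbiasedness holds, but we show that consistency can fail under these hypotheses. The later theory of \citet{cj} treats proposals of a fixed form with bounded weights. In this paper, we give conditions that are both necessary and sufficient, for arbitrary adaptive proposals.

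Section~\ref{sec:back} recalls the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:rel} compares them with earlier work. Section~\ref{sec:ex} applies them to specific models, and Section~\ref{sec:con} lists what remains open. All proofs are in the supplementary material.

\paragraph{Contributions.}
(1) We characterize consistency in probability, with no moment or boundedness assumption (Theorem~\ref{th:weak}).

(2) We characterize almost sure consistency in the same generality (Theorem~\ref{th:strong}). For proposals comparable to fixed densities, we give a criterion that involves only those densities and the exact posterior (Theorem~\ref{th:renyi}).

(3) We prove matching upper and lower bounds on the error, with constants that do not depend on the model, the proposals, the horizon or the number of particles (Theorem~\ref{th:finite}).

(4) We give a linear Gaussian counterexample to the published consistency statement. We then prove consistency in probability for the recommended kernel selection rule, and locate the threshold for its almost sure consistency in a stochastic volatility model (Propositions~\ref{pr:lin}--\ref{pr:sv}).

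\section{Background}\label{sec:back}
\subsection{State-Space Models}
The state takes values in a standard Borel space with a $\sigma$-finite measure $dx$. The model has a prior density $p_0$, a transition density $f(x_t|x_{t-1})$ and an observation density $g(y_t|x_t)$. The observations are fixed, and we write $g_t(x)=g(y_t|x)$. We assume that $Z_t=p(y_{1:t})$ is positive and finite for $t\le T$, with $Z_0=1$. We also write
\[
I_t(h)=\int h(x_t)\,p(x_t|y_{1:t})\,dx_t,\qquad
\beta_t(x_t)=p(y_{t+1:T}|x_t),\qquad
\pi(x_{0:T})=p(x_{0:T}|y_{1:T}),
\]
with $\beta_T=1$. The marginal of $\pi$ at time $t$ is $\pi_t$, and its marginal on a set $B$ of times is $\pi_B$.

\subsection{Optimized Auxiliary Particle Filters}
Let $\F_t$, $t\ge-1$, be generated by the particles up to time $t$ and by any random seed of the optimizer. At time $t$, the OAPF chooses an $\F_{t-1}$-measurable density $\psi_t$ and draws $x_t^{(1)},\dots,x_t^{(M)}$ independently from it. In practice $\psi_t=\sum_{k=1}^K\lambda_t^{(k)}q_t^{(k)}$ is a mixture, but we allow any density, depending on $M$ in any way. The weight function is
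\begin{equation}\label{eq:w}
\wt_t(x)=\frac{n_t(x)}{\psi_t(x)},\qquad
n_t(x)=g_t(x)\sum_{i=1}^Mw_{t-1}^{(i)}f(x|x_{t-1}^{(i)}),
\end{equation}
with $n_0=\psi_0=p_0$. The weights $\wt_t^{(m)}=\wt_t(x_t^{(m)})$ are normalized to give $w_t^{(m)}$. The estimators of $Z_t$ and $I_t(h)$ are
\[
\Zh_t=\prod_{s=0}^t\frac1M\sum_{m=1}^M\wt_s^{(m)},\qquad
\Ih_t(h)=\sum_{m=1}^Mw_t^{(m)}h(x_t^{(m)}),
\]
and $\Zh_{-1}=1$. If all weights vanish at some time, weights and estimators are set to zero from then on. We use the conventions $0/0=0\cdot\infty=0$.

Our only standing assumption on the proposals is that $\psi_t>0$ almost everywhere on $\{n_t>0\}$. \citet[Theorem~1]{be} assume that $\psi_t>0$ wherever $p(x_t|y_{1:t})>0$, which implies our assumption by \eqref{eq:contr} below. They also assume that each factor of $\Zh_T$ has finite variance. Their conclusion is that $\E\Zh_T=Z_T$ and that $\Zh_T\to Z_T$ almost surely (a.s.) as $M\to\infty$.

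An a.s.\ limit refers to a joint law of the runs with $M=1,2,\dots$ particles. We say that $U_M$ converges \emph{completely} to a constant $u$ if $\sum_M\PP(|U_M-u|>\varepsilon)<\infty$ for all $\varepsilon>0$. By the Borel--Cantelli lemmas, this is equivalent to a.s.\ convergence for independent runs, and also to a.s.\ convergence for every joint law. We call this property \emph{strong consistency}. We call convergence in probability \emph{weak consistency}.

\section{Consistency of Optimized Auxiliary Particle Filters}\label{sec:main}
The model and the horizon $T$ are fixed, except in Section~\ref{sec:finite}.

\subsection{Weak Consistency}
The function $M\psi_t$ is the expected number of particles per unit volume. The estimator is consistent exactly when this intensity diverges wherever the posterior has mass, however slowly.

\begin{theorem}\label{th:weak}
Let $X_t\sim\pi_t$ be independent of the algorithm. The following are equivalent.
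\begin{enumerate}
\item[(i)] $\Zh_T\to Z_T$ in probability.
\item[(ii)] $\Zh_T\Ih_T(h)\to Z_TI_T(h)$ in $L^1$ for every $h$ with $I_T(|h|)<\infty$.
\item[(iii)] $M\psi_t(X_t)\to\infty$ in probability for $t=1,\dots,T$.
\end{enumerate}
\end{theorem}

Statement (ii) also gives $\Ih_T(h)\to I_T(h)$ in probability. Condition (iii) does not involve the weights, and it allows their variance to be infinite.

\subsection{Strong Consistency and the Importance Weights}
To cover unbounded likelihoods and test functions, fix functions $V_0,\dots,V_T\ge1$ such that, for some constant $C$,
\begin{equation}\label{eq:V}
I_t(V_t)<\infty\quad(t\ge0),\qquad
\int f(x|x')g_t(x)V_t(x)\,dx\le CV_{t-1}(x')\quad(t\ge1).
\end{equation}
The choice $V_t(x_t)=1+\sum_{s=t+1}^Tp(y_{t+1:s}|x_t)$ works in every model. If the $g_t$ are bounded, we may take $V_t\equiv1$.

For a random variable $\omega\ge0$ and $\varepsilon\in(0,1]$, define
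\begin{equation}\label{eq:theta}
\theta(\varepsilon)=\sup_{k\in\{1,2,\dots\}}
\Big[\min\Big\{\frac12,\ \frac Mk\,\PP\Big(\omega>\frac{\varepsilon M}{k}\Big)\Big\}\Big]^k,
\qquad \ell=\E[\omega;\ \omega>M].
\end{equation}
The $k$-th term measures the risk that $k$ large weights together move an average by $\varepsilon$. The quantity $\ell$ is the part of the mean carried by weights larger than $M$. Let $\theta_{t,M}(\varepsilon)$ and $\ell_{t,M}$ be these quantities for the law of $\omega=\wt_t^{(1)}V_t(x_t^{(1)})$ given $\F_{t-1}$.

\begin{theorem}\label{th:strong}
The following are equivalent.
\begin{enumerate}
\item[(i)] For independent runs, $\Zh_t\Ih_t(V_t)\to Z_tI_t(V_t)$ a.s.\ for $0\le t\le T$.
\item[(ii)] $\Zh_t$ and $\Ih_t(h)$ are strongly consistent for $0\le t\le T$ and all $|h|\le V_t$.
\item[(iii)] For $0\le t\le T$ and all $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:series}
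\sum_{M\ge1}\big\{\E\,\theta_{t,M}(\varepsilon)+\PP(\ell_{t,M}>\varepsilon)\big\}<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

For $V_t\equiv1$, statement (i) is the conclusion claimed by \citet{be} for all horizons up to $T$. Thus \eqref{eq:series} is the weakest hypothesis that can replace finite variance. It has the following simple sufficient forms.

\begin{corollary}\label{co:suff}
Let the $g_t$ be bounded. Then $\Zh_t$ and $\Ih_t(h)$ are strongly consistent for $t\le T$ and bounded $h$ if one of the following holds for $t=1,\dots,T$:
\begin{enumerate}
\item[(a)] $\sup_M\E[(\wt_t^{(1)})^p]<\infty$ for some $p>2$;
\item[(b)] $\psi_t\ge\alpha_M\sum_iw_{t-1}^{(i)}f(\cdot|x_{t-1}^{(i)})$ for constants $\alpha_M$ with $M\alpha_M/\log M\to\infty$.
\end{enumerate}
\end{corollary}

Condition (b) describes a defensive mixture in the sense of \citet{hest}. It protects any optimizer, and it needs no new kernel evaluations because the same sum appears in \eqref{eq:w}. Section~\ref{sec:ex} shows that neither $p>2$ nor the rate in (b) can be relaxed.

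\subsection{Strong Consistency and the Posterior}
For ordinary importance sampling with a fixed proposal, strong consistency is equivalent to finite variance \citep{hsu,erdos}. In the OAPF, rare particles at different times can also act together. This produces one condition for each set of times.

\begin{theorem}\label{th:renyi}
Let $r_0,\dots,r_T$ be fixed densities and let $c\in(0,1)$. Suppose that $\psi_t\ge c\,r_t$ for all $t$ and $M$. Consider the condition
\begin{equation}\label{eq:renyi}
\int\pi_B(x_B)\Big(\frac{\pi_B(x_B)}{\prod_{t\in B}r_t(x_t)}\Big)^{1/|B|}dx_B<\infty
\quad\text{for every nonempty }B\subseteq\{0,\dots,T\}.
\end{equation}
\begin{enumerate}
\item[(a)] Under \eqref{eq:renyi}, $\Zh_T$ and $\Ih_T(h)$ are strongly consistent for bounded $h$.
\item[(b)] If also $\psi_t\le r_t/c$ for all $t$ and $M$, then strong consistency of $\Zh_T$ implies \eqref{eq:renyi}.
\end{enumerate}
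\end{theorem}

Condition \eqref{eq:renyi} says that a R\'enyi divergence of order $1+1/|B|$ is finite. Only single times require a second moment.

\subsection{Finite-Sample Error and the Mixture Weights}\label{sec:finite}
Let $\rho_t\propto n_t\beta_t$ be the particle approximation of the density $\pi_t$ just before sampling at time $t$. Define
\[
\Delta_t=\int\frac{(\rho_t(x)-\psi_t(x))^2}{\rho_t(x)+M\psi_t(x)}\,dx,
\]
with $\Delta_t=1$ if $\int n_t\beta_t=0$.

\begin{theorem}\label{th:finite}
For every model, all $T,M\ge1$ and all proposals, $\E\Zh_T=Z_T$ and
\[
\frac1{40}\,\E\min\Big\{1,\sum_{t=0}^T\Delta_t\Big\}
\ \le\ \E\Big[\Big(\sqrt{\Zh_T/Z_T}-1\Big)^2\Big]
\ \le\ 150\,\E\min\Big\{1,\sum_{t=0}^T\Delta_t\Big\}.
\]
Hence, even if the model, the data and the horizon change with $M$, we have $\Zh_T/Z_T\to1$ in probability if and only if $\sum_t\Delta_t\to0$ in probability.
\end{theorem}

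The integrand of $\Delta_t$ is a square divided by an affine function of $\psi_t$, so $\Delta_t$ is convex in the mixture weights. Its target is $n_t\beta_t$, whereas the least-squares problem of \citet{be} targets $n_t$. Using $\Delta_t$ as an objective would therefore require an approximation of $\beta_t$.

\section{Related Work}\label{sec:rel}
Weights of the form \eqref{eq:w} go back to the marginal PF of \citet{klaas}. Unbiasedness is proved by \citet{be} and, for the marginal PF, by \citet{lai}; we claim no novelty for it. The closest convergence theory is that of \citet{cj}, where the proposal is the image of the weighted particles under a fixed Markov kernel. They prove a weak law for weights bounded above, and a strong law and a central limit theorem for weights bounded above and below. For standard PFs, \citet{douc} and \citet{ms} allow unbounded weights under integrability conditions. Finite-sample upper bounds are given by \citet{cerou}, \citet{golowich} and \citet{dgj}, among others. These works give sufficient conditions for proposals of a prescribed form.

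For one step of importance sampling, \citet{cd} estimate the required sample size, and \citet{beh} show that consistency holds exactly when the weight of a draw from the target is $o(M)$ in probability. Theorem~\ref{th:weak} is a sequential counterpart in which both the proposals and the intermediate targets are random.

Several of our tools are borrowed. The sum over all particle paths appears in tensor Monte Carlo \citep{aitchison} and in product-form estimators \citep{kuntz}. Lemma~\ref{le:tail} is in the tradition of exact strong laws and tail estimates for independent summands \citep{nagaev,hms}. With nonadaptive proposals, $\Zh_T$ is a multisample $U$-statistic, and our proof of Theorem~\ref{th:renyi}(a) uses the Hoeffding decomposition; see \citet{kokic} for rates in the strong law for $U$-statistics. Part (b) uses size-biasing, as in \citet{lpp} and \citet{adh}. Theorem~\ref{th:finite} combines a one-step estimate with the method of Hellinger processes \citep[Chapters IV--V]{js}.

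\section{Examples}\label{sec:ex}
\paragraph{1. Toy Example.}
Let $T=1$ and $g_1\equiv1$, and let $f(\cdot|x_0)$ be uniform on $[0,1]$, so that $\wt_1=1/\psi_1$. First take $\psi_1=1/M$ on $[0,1/M]$ and constant on the rest of $[0,1]$. The weights have second moment at most $2$, but $\theta_{1,M}(1/2)\ge1/M$ for $M\ge2$. So even uniformly bounded variance does not give strong consistency.

Next take $\psi_1=\alpha_M=C(\log M)/M$ on $[0,1/2]$ and constant on the rest. For $\varepsilon\le1/2$ and large $M$, the term $k=\lfloor\varepsilon M\alpha_M\rfloor+1$ in \eqref{eq:theta} equals $2^{-k}$. This is not summable when $\varepsilon$ is small. So no constant $C$ suffices in Corollary~\ref{co:suff}(b).

\paragraph{2. Linear Dynamical Model.}
The published hypotheses do not imply weak consistency either, even when the proposal is one of the transition kernels.

\begin{proposition}\label{pr:lin}
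Let $p_0=\N(0,1)$, $f(\cdot|x)=\N(2x/3,1)$, $g(\cdot|x)=\N(x,1/2)$ and $y_1=y_2=0$. Take $\psi_t=f(\cdot|\max_mx_{t-1}^{(m)})$. For $t=1,2$ and every $M$, the proposal is positive and the weights have finite variance. Nevertheless, $\Zh_2\to0$ in probability.
\end{proposition}

\paragraph{3. Models with Additive Noise.}
Let $f(x|x')=q(x-a(x'))$ on $\mathbb R^d$. \citet[Section 3.4]{be} recommend keeping the $K$ transition kernels whose centers $a(x_{t-1}^{(m)})$ have the largest values of $n_t$. We call this the \emph{top-$K$ rule}. The next two results hold for any mixture weights on the selected kernels, including the least-squares weights.

\begin{proposition}\label{pr:top}
Let $a$ be continuous and $p_0>0$. Let $q$ and the $g_t$ be positive, continuous and bounded, with $q$ vanishing at infinity. Under the top-$K$ rule with $1\le K=o(M)$, the statements of Theorem~\ref{th:weak} hold for every $T$.
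\end{proposition}

This covers nondegenerate linear Gaussian models and the discretized stochastic Lorenz 63 model.

\paragraph{4. Stochastic Volatility Model.}
Let $p_0=\N(0,1)$, $f(\cdot|x)=\N(\phi x,1)$ and $g(\cdot|x)=\N(0,e^x)$, with $0\le\phi\le1$ and all $y_t\ne0$. This is the scalar version of the model that \citet{be} simulate with $\phi=1/2$ and $\phi=1$. Proposition~\ref{pr:top} gives weak consistency for every $\phi$.

\begin{proposition}\label{pr:sv}
Use the top-$K$ rule with $1\le K=o(M)$. If $\phi<2/3$, then $\Zh_t$ is strongly consistent for every $t$. If $\phi>2/3$, then $\Zh_t$ fails to be strongly consistent for some $t$, with $t\le2$ when $\phi=1$.
\end{proposition}

For $r_t=\N(0,1)$, the single-time conditions in \eqref{eq:renyi} hold for all $\phi<1/\sqrt2$, since the prior variances are then below $2$. The lower threshold $2/3$ is caused by pairs of rare particles at consecutive times.

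\section{Conclusions}\label{sec:con}
We have replaced the finite variance hypothesis for the OAPF by conditions that are necessary and sufficient for weak and for strong consistency, and we have determined the Hellinger error up to universal constants. With bounded likelihoods, a defensive component of size slightly above $(\log M)/M$ makes every optimizer strongly consistent. Two cases remain open. We have not verified our conditions for the least-squares weights with $K$ of order $M$ and no defensive component, and Proposition~\ref{pr:sv} does not settle $\phi=2/3$.

\appendix
\section{Supplementary Material}
\subsection{Theoretical Properties of the Estimators}
We first prove three lemmas, and then the theorems. Define
\[
\nu_t=\frac1M\sum_{m=1}^M\frac{\delta_{x_t^{(m)}}}{\psi_t(x_t^{(m)})},\qquad
\Gamma_t(h)=\Zh_t\Ih_t(h),\qquad
\sigma_t=\frac{\Zh_{t-1}n_t\beta_t}{Z_T},\qquad
L_t=\int\sigma_t\,d\nu_t .
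\]
We set $L_{-1}=1$ and write $\nu_{0:t}=\nu_0\otimes\dots\otimes\nu_t$.

\begin{lemma}\label{le:path}
For every $h$ and every measurable $F\ge0$,
\begin{align}
\Gamma_t(h)&=\int h(x_t)\,p(x_{0:t},y_{1:t})\,d\nu_{0:t},\label{eq:path}\\
\E\int F\,d\nu_{0:t}&\le\int F\,dx_{0:t}.\label{eq:contr}
\end{align}
Moreover, $\int\sigma_t\,dx=L_{t-1}$, and $(L_t)$ is a martingale with $L_T=\Zh_T/Z_T$.
\end{lemma}
\pf{Proof}
We have $\Gamma_t(h)=\Zh_{t-1}\int hn_t\,d\nu_t$ and, for $t\ge1$, $\Zh_{t-1}n_t(x)=g_t(x)\Gamma_{t-1}(f(x|\cdot))$. Induction gives \eqref{eq:path}. Given $\F_{t-1}$, the mean of $\nu_t$ is $\one\{\psi_t>0\}\,dx$. Conditioning backwards in time gives \eqref{eq:contr}.

Next, $L_t=\Gamma_t(\beta_t)/Z_T$ and $\int f(x|x')g_t(x)\beta_t(x)\,dx=\beta_{t-1}(x')$. Hence $\int\sigma_t\,dx=L_{t-1}$, which also holds for $t=0$. By the support assumption, this integral is $\E[L_t|\F_{t-1}]$. \qed

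\begin{lemma}\label{le:tail}
Let $(\omega_i,\xi_i)$, $i\le M$, be independent copies of $(\omega,\xi)$, where $|\xi|\le\omega$ and $\E\omega=m\le\kappa$ with $\kappa\ge1$. Bars denote averages over $i$. Let $\varepsilon\in(0,1]$, and let $\theta=\theta(\varepsilon)$ and $\ell$ be as in \eqref{eq:theta}. Put $e=\PP(|\bar\omega-m|>\varepsilon/20)$.
\begin{enumerate}
\item[(a)] If $\theta<1/2$, then $\E[\omega;\,\omega>\varepsilon M]\le\ell+\theta$.
\item[(b)] $\PP\big(|\bar\xi-\E\xi|>35\sqrt{\kappa\varepsilon}+\ell+\theta\big)\le7\theta$.
\item[(c)] $\theta\le32e+2^{-\varepsilon M/(4\kappa)}$.
\item[(d)] If $\ell>\varepsilon$ and $M\ge8\kappa^2/\varepsilon$, then $e\ge\varepsilon\exp(-2\kappa)/(4\kappa)$.
\end{enumerate}
\end{lemma}
\pf{Proof}
Write $v_i=\omega_i/M$ and $\Lambda_k=M\,\PP(v_1>\varepsilon/k)$.

(a) If $\theta<1/2$, then $\Lambda_1\le\theta$. Also $\E[\omega;\,\varepsilon M<\omega\le M]\le\Lambda_1$.

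(b) If $\theta=0$, then $\omega=0$ a.s. So we may assume $0<\theta<1/7$. Choose the integer $D$ with $2^{-D-1}\le\theta<2^{-D}$. For $k\le D$, the minimum in \eqref{eq:theta} must be below $1/2$, and therefore
\[
\Lambda_k\le k\,2^{-D/k}\qquad(k\le D).
\]
Let $D'$ be the power of two in $(D/2,D]$. We split the terms $\xi_i/M$ into three groups and center each group separately.

The terms with $v_i\le\varepsilon/D'$ are bounded by $4\varepsilon/D$ after centering, and their total variance is at most $2\kappa\varepsilon/D$. By Bernstein's inequality, their centered sum has modulus at most $2\sqrt{\kappa\varepsilon}+8\varepsilon/3\le5\sqrt{\kappa\varepsilon}$, except with probability $2\exp(-D)\le4\theta$.

For the middle group, let $U=\sum_iv_i\one\{\varepsilon/D'<v_i\le\varepsilon\}$ and $s=D(\log2)/(4\varepsilon)$. Summing over the ranges $(\varepsilon/k,2\varepsilon/k]$ with $k=2,4,\dots,D'$ gives
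\[
\log\E\exp(sU)\le\sum_k\Lambda_k2^{D/(2k)}\le\sum_kk\le2D .
\]
Thus $\E U\le2D/s\le12\varepsilon$. Also $U\le3D/s\le18\varepsilon$, except with probability $\exp(-D)\le2\theta$. Off that event, this group contributes at most $30\varepsilon$.

Finally, no $v_i$ exceeds $\varepsilon$, except with probability $\Lambda_1\le\theta$. By (a), the mean of this last group has modulus at most $\ell+\theta$. Adding the three bounds proves (b).

(c) The terms of \eqref{eq:theta} with $k>\varepsilon M/(4\kappa)$ are at most $2^{-\varepsilon M/(4\kappa)}$. Fix any other $k$, and put $u=\min\{1/2,\Lambda_k/k\}$ and $j=\lceil k/5\rceil$. Let $(v_i')$ be an independent copy of $(v_i)$, and call $i$ \emph{large} if $|v_i-v_i'|>\varepsilon/(2k)$. Markov's inequality gives $\PP(v_i'\le\varepsilon/(2k))\ge1/2$. So each index is large with probability at least $uk/(2M)$.

Take $j$ disjoint blocks of at least $M/(2j)$ indices each. A block contains a large index with probability at least $1-\exp(-u/4)\ge u/8$. Hence there are $j$ large indices with probability at least $(u/8)^j$. Given the moduli $|v_i-v_i'|$, the signs are independent and uniform. With probability at least $2^{-j-1}$, the $j$ chosen differences are positive and the others have a nonnegative sum. The total then exceeds $j\varepsilon/(2k)\ge\varepsilon/10$. By symmetry,
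\[
2e\ge\PP\Big(\Big|\sum_i(v_i-v_i')\Big|>\frac\varepsilon{10}\Big)\ge\Big(\frac u{16}\Big)^j\ge\frac{u^k}{16}.
\]
The last step uses $u/16\ge u^5$ and $5(j-1)\le k-1$.

(d) Since $\PP(\omega>M)\le\kappa/M\le1/2$, the event that all $\omega_i\le M$ has probability at least $\exp(-2\kappa)$. Given this event, $\bar\omega$ has mean at most $(m-\varepsilon)(1+2\kappa/M)\le m-3\varepsilon/4$. Markov's inequality then gives $\bar\omega<m-\varepsilon/2$ with conditional probability at least $\varepsilon/(4\kappa)$. \qed

\begin{lemma}\label{le:hell}
Let $\bar R$ be the average of $M$ independent copies $R_i$ of a variable $R\ge0$ with mean one. Put $d=1-\E\sqrt{\bar R}$ and $\Delta=\E[(R-1)^2/(R+M)]$. Then $\Delta/8\le d\le6\Delta$.
\end{lemma}
\pf{Proof}
Note that $2d=\E[(\sqrt{\bar R}-1)^2]$. If $r\ge0$ and $r-1=u+v$, then
\[
(\sqrt r-1)^2\le\min\{(r-1)^2,|r-1|\}\le u^2+2|v|.
\]
Apply this with $u$ and $v$ the centered averages of $(R_i-1)\one\{R_i\le2M\}$ and $(R_i-1)\one\{R_i>2M\}$. We get
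\[
2d\le M^{-1}\E[(R-1)^2;\,R\le2M]+4\,\E[R-1;\,R>2M]\le12\Delta,
\]
because $R+M\le3M$ on the first event and $R+M\le3(R-1)$ on the second.

For the lower bound, let $s_i=(R_i-1)/(R_i+M)$ and $S=\sum_i(s_i-\E s_i)$. Independence gives $\E[(\bar R-1)S]=\Delta$ and
\[
\E[(\bar R+1)S^2]=(2M-1)\operatorname{Var}(s_1)+\E[R_1(s_1-\E s_1)^2]\le2\,\E[(R_1+M)s_1^2]=2\Delta .
\]
Also $\E[(\bar R-1)^2/(\bar R+1)]\le4d$. The Cauchy--Schwarz inequality yields $\Delta^2\le8d\Delta$. \qed

\pf{Proof of Theorem~\ref{th:weak}}
Write $(C_t)$ for condition (iii) at time $t$, and let $S_t=\{\pi_t>0\}$. Condition $(C_0)$ always holds. It is clear that (ii) implies (i).

\emph{(iii) implies (ii).} Assume $(C_t)$, and let $A\subseteq S_t$ have finite measure $|A|$. For $b>0$, put $A'=A\cap\{M\psi_t>b\}$. The function $x\mapsto\PP(M\psi_t(x)\le b)$ tends to zero in $\pi_t$-measure, hence in $dx$-measure on $A$. So $\E|A\setminus A'|\to0$. Given $\F_{t-1}$, the variable $\nu_t(A')$ has mean $|A'|$ and variance at most $|A|/b$. Therefore
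\[
\E\big|\nu_t(A)-|A|\big|\le\sqrt{|A|/b}+2\,\E|A\setminus A'|.
\]
Letting $M\to\infty$ and then $b\to\infty$ shows that $\nu_t(A)\to|A|$ in $L^1$.

We deduce that under $(C_0),\dots,(C_t)$,
\begin{equation}\label{eq:L1}
\int F\,d\nu_{0:t}\to\int F\,dx_{0:t}\quad\text{in }L^1
\end{equation}
for every integrable $F$ that vanishes a.e.\ outside $S_0\times\dots\times S_t$. If $F$ is the indicator of a product of sets of finite measure, the left side converges in probability. It is nonnegative and its mean is at most the limit, so it converges in $L^1$. Such indicators span a dense subspace, and \eqref{eq:contr} extends the convergence to all $F$. Taking $F=h(x_T)p(x_{0:T},y_{1:T})$ gives (ii), by \eqref{eq:path}.

\emph{(i) implies (iii).} Since $L_T\ge0$ has mean one, $L_T\to1$ in $L^1$. By the martingale property, every $L_t\to1$ in $L^1$. Suppose that $(C_0),\dots,(C_{t-1})$ have been shown. By \eqref{eq:path},
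\[
\sigma_t(x_t)=\int p(x_{0:t}|y_{1:T})\,d\nu_{0:t-1}.
\]
So \eqref{eq:L1} gives $\E|\sigma_t(x)-\pi_t(x)|\to0$ for a.e.\ $x$. This expectation is at most $2\pi_t(x)$, and hence $\E\int|\sigma_t-\pi_t|\,dx\to0$.

Apply Lemma~\ref{le:tail} given $\F_{t-1}$ to $\omega=(\sigma_t/\psi_t)(x_t^{(1)})$, on the event $L_{t-1}\le2$. Here $\bar\omega-m=L_t-L_{t-1}\to0$. Parts (c) and (d) show that $\theta(\varepsilon)$ and $\ell$ tend to zero in probability. By part (a), so does $\int\sigma_t\one\{\sigma_t>\varepsilon M\psi_t\}\,dx$. Replacing the first factor by $\pi_t$, we obtain
\[
\PP\big(\sigma_t(X_t)>\varepsilon M\psi_t(X_t)\big)\to0\qquad\text{for every }\varepsilon\in(0,1].
\]
Since $\sigma_t(X_t)\to\pi_t(X_t)>0$ in probability, $(C_t)$ follows. \qed

\pf{Proof of Theorem~\ref{th:strong}}
Let $(P_t)$ state that $\Gamma_t(h)\to Z_tI_t(h)$ completely for all $|h|\le V_t$. Complete convergence is preserved by maps that are continuous at the limit. So (ii) is equivalent to $(P_0),\dots,(P_T)$, and it implies (i). By induction, it suffices to prove two claims under $(P_{t-1})$, which is vacuous for $t=0$. The first is that \eqref{eq:series} at time $t$ implies $(P_t)$. The second is that (i) at time $t$ implies \eqref{eq:series} at time $t$.

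Let $\xi_i=\wt_t^{(i)}h(x_t^{(i)})$ and $\omega_i=\wt_t^{(i)}V_t(x_t^{(i)})$, so that $\Gamma_t(h)=\Zh_{t-1}\bar\xi$. For $t\ge1$,
\[
\E[\xi_1|\F_{t-1}]=\Ih_{t-1}\Big(\int f(x|\cdot)g_t(x)h(x)\,dx\Big).
\]
By \eqref{eq:V} and $(P_{t-1})$, this converges completely to $Z_tI_t(h)/Z_{t-1}$. For $t=0$, the conditional mean equals $I_0(h)$. In both cases, $\Gamma_t(h)\to Z_tI_t(h)$ completely if and only if
\begin{equation}\label{eq:local}
\bar\xi-\E[\xi_1|\F_{t-1}]\to0\quad\text{completely}.
\end{equation}
Taking $h=V_t$ also gives a $\kappa\ge1$ such that $m=\E[\omega_1|\F_{t-1}]$ satisfies $\sum_M\PP(m>\kappa)<\infty$.

Assume \eqref{eq:series}. Outside events of summable probability, $m\le\kappa$, $\ell_{t,M}\le\varepsilon$ and $\theta_{t,M}(\varepsilon)\le\varepsilon$. Lemma~\ref{le:tail}(b) then bounds the error in \eqref{eq:local} by $37\sqrt{\kappa\varepsilon}$, except with conditional probability $7\theta_{t,M}(\varepsilon)$. The means of these probabilities are summable and $\varepsilon$ is arbitrary, so $(P_t)$ holds.

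Now assume (i) at time $t$. Then \eqref{eq:local} holds for $h=V_t$, so the conditional probability $e$ of Lemma~\ref{le:tail} satisfies $\sum_M\E e<\infty$. Taking expectations in parts (c) and (d) on $\{m\le\kappa\}$ gives \eqref{eq:series}. \qed

\pf{Proof of Corollary~\ref{co:suff}}
Take $V_t\equiv1$, $\omega=\wt_t^{(1)}$ and $M\ge2$. Put $b_M=\E[\omega;\,\omega>\varepsilon M/(2\log_2M)]$. In \eqref{eq:theta}, the terms with $k>2\log_2M$ are at most $M^{-2}$. Markov's inequality for the other terms gives $\E\theta_{t,M}(\varepsilon)\le M^{-2}+b_M/\varepsilon$. Also $\PP(\ell_{t,M}>\varepsilon)\le b_M/\varepsilon$. Under (a), $b_M=O(((\log M)/M)^{p-1})$ is summable. Under (b), $\omega\le\sup g_t/\alpha_M$, so $b_M=0$ for large $M$. The same is true for $t=0$, where $\omega=1$. \qed

\pf{Proof of Theorem~\ref{th:renyi}}
Write $r=r_0\otimes\dots\otimes r_T$, and $r_B$ for its marginals. In both parts, $r_t>0$ holds $\pi_t$-a.e.: in (a) by \eqref{eq:renyi}, and in (b) by Theorem~\ref{th:weak}. Define
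\[
G=\pi/r,\qquad G_B=\int G\,dr_{B^c},\qquad N=\max_{B\ne\emptyset}G_B^{1/|B|}.
\]
Then \eqref{eq:renyi} says that $\E_\pi N<\infty$. The random measure $\mu_t=r_t\nu_t$ has conditional mean $r_t$, and it gives each particle a mass of at most $1/(cM)$. By Lemma~\ref{le:path}, $\Gamma_T(h)/Z_T=\int h(x_T)G\,d\mu_{0:T}$ a.s.

(a) It suffices to treat $0\le h\le1$. Let $F=h(x_T)G\one\{N\le M\}$. The discarded part of $\Gamma_T(h)/Z_T$ has mean at most $\pi(N>M)$. These means are summable, so that part tends to zero completely. Also $\int F\,dr\to I_T(h)$. Expanding $\mu_t=r_t+(\mu_t-r_t)$ gives
\[
\int F\,d\mu_{0:T}-\int F\,dr=\sum_{B\ne\emptyset}U_B,\qquad
U_B=\int F_B\,d\bigotimes_{t\in B}(\mu_t-r_t),\qquad F_B=\int F\,dr_{B^c}.
\]
Since $F_B\le G_B$, for $p>1$ we have
\[
\int F_B^p\,dr_B\le\int FG_B^{p-1}\,dr\le\E_\pi[N^{|B|(p-1)};\,N\le M].
\]
For an $\F_{t-1}$-measurable function $u$, the conditional second moment of $\int u\,d(\mu_t-r_t)$ is at most $(cM)^{-1}\int u^2\,dr_t$. Apply this at the times in $B$, latest first. For $|B|\ge2$, we get
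\[
\E U_B^2\le(cM)^{-|B|}\int F_B^2\,dr_B\le c^{-|B|}\,\E_\pi[(N/M)^2;\,N\le M].
\]
For $|B|=1$, the fourth moment of an average of independent centered terms gives, with $C$ depending only on $c$,
\[
\E U_B^4\le C\,\E_\pi[(N/M)^3;\,N\le M]+CM^{-2}(\E_\pi N)^2 .
\]
Both bounds are summable, because $\sum_{M\ge N}(N/M)^2\le2N$. Thus every $U_B\to0$ completely, which proves (a).

(b) Let $n=T+1$. Take independent variables $z_t^i\sim r_t$, $i\ge1$, and define
\[
W_M=M^{-n}\sum_{i_0,\dots,i_T\le M}G(z_0^{i_0},\dots,z_T^{i_T}).
\]
The proof of \eqref{eq:L1}, with $r_t$ in place of $\psi_t$, shows that $W_M\to1$ in $L^1$.

\emph{Step 1: removing the adaptation.} Generate each particle at time $t$ by tossing an independent coin. With probability $c$, use the next unused $z_t^i$. Otherwise, draw from $(\psi_t-cr_t)/(1-c)$. Except with probability $n\exp(-c^2M/2)$, at least $M'=\lceil cM/2\rceil$ coins succeed at every time. Each particle has $\mu_t$-mass at least $c/M$, so in that case $L_T\ge(c^2/2)^nW_{M'}$. Now $\sum_M\PP(L_T>2)<\infty$, and $M'$ takes every positive integer value. Hence $\sum_M\PP(W_M>a)<\infty$ for $a=2(2/c^2)^n$.

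\emph{Step 2: size-biasing.} Define $\QQ$ by $d\QQ/d\PP=G(z_0^1,\dots,z_T^1)$. Permuting the indices at each time shows that $\QQ(W_M\in A)=\E[W_M;\,W_M\in A]$. Put $b=2^na$ and $J=\#\{M:a<W_M\le b\}$. Then
\[
\E_\QQ J\le b\sum_M\PP(W_M>a)<\infty .
\]
The sequence $M^nW_M$ is nondecreasing. So $W_M>b$ implies $W_j>a$ for $M\le j\le2M$. Since $J<\infty$ $\QQ$-a.s., the inequality $W_M>b$ holds either for all large $M$ or for finitely many $M$. The first case has $\QQ$-probability at most $\liminf_M\E[W_M;\,W_M>b]=0$. In the second case, let $M_*$ be the last such index, or zero if there is none. Every index in $(M_*,2M_*]$ is counted by $J$, so $M_*\le J$. Therefore
\begin{equation}\label{eq:Qsum}
\sum_M\QQ(W_M>b)\le\E_\QQ M_*<\infty .
\end{equation}

\emph{Step 3: the marginals.} Fix $B$ with $|B|=k\ge1$. Let $W'$ be the average of $G(z_0^{i_0},\dots,z_T^{i_T})$ over the tuples in $W_M$ with $i_t=1$ for all $t\in B$. Then $W_M\ge M^{-k}W'$. Let $A$ be the event $\{G_B(z_B^1)>2bM^k\}$. Permuting the indices at the times outside $B$ gives
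\[
\QQ(A,\ W'\le bM^k)=\E[W';\,A,\ W'\le bM^k]\le bM^k\,\PP(A)\le\tfrac12\QQ(A).
\]
Hence $\pi(G_B>2bM^k)=\QQ(A)\le2\,\QQ(W_M>b)$. By \eqref{eq:Qsum} this is summable in $M$, so $\E_\pi G_B^{1/k}<\infty$. \qed

\pf{Proof of Theorem~\ref{th:finite}}
Unbiasedness follows from Lemma~\ref{le:path}. If $L_{t-1}>0$, then $\rho_t=\sigma_t/L_{t-1}$, and $L_t/L_{t-1}$ is the average of $(\rho_t/\psi_t)(x_t^{(m)})$. In this case put $d_t=1-\E[\sqrt{L_t/L_{t-1}}\,|\F_{t-1}]$, and otherwise put $d_t=1$. Lemma~\ref{le:hell} gives $\Delta_t/8\le d_t\le6\Delta_t$. Write
\[
D_t=\sum_{s=0}^td_s,\qquad\delta=\E\min\{1,D_T\},\qquad H=\E[(\sqrt{L_T}-1)^2].
\]
It suffices to prove that $\delta/5\le H\le25\delta$. For a stopping time $\zeta\le T$, telescoping gives
\begin{equation}\label{eq:tele}
\E[(\sqrt{L_\zeta}-1)^2]=2-2\,\E\sqrt{L_\zeta}=2\,\E\sum_{t=0}^{\zeta}\sqrt{L_{t-1}}\,d_t .
\end{equation}

The process $(\sqrt{L_t}-1)^2$ is a submartingale, so Doob's inequality gives $\PP(\min_tL_t<1/4)\le4H$. Off this event, $D_T\le2\sum_t\sqrt{L_{t-1}}\,d_t$. Thus $\delta\le5H$, by \eqref{eq:tele}.

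For the upper bound, let $\zeta$ be the first $t\ge-1$ at which $t=T$, or $L_t>4$, or $D_{t+1}>1$. This is a stopping time, since $D_{t+1}$ is $\F_t$-measurable. By \eqref{eq:tele}, $\E[(\sqrt{L_\zeta}-1)^2]\le4\delta$. On $\{\zeta<T\}$,
\[
\E[(\sqrt{L_T}-1)^2|\F_\zeta]\le L_\zeta+1\le5(\sqrt{L_\zeta}-1)^2+5\cdot\one\{D_T>1\}.
\]
The first term on the right covers the case $L_\zeta>4$, and the second covers $L_\zeta\le4$. Hence $H\le20\delta+5\delta$.

Finally, $H\le\E|L_T-1|\le2\sqrt H$. Since $L_T\ge0$ has mean one, $H\to0$ if and only if $L_T\to1$ in probability. \qed

\subsection{Proofs for the Examples}
\pf{Proof of Proposition~\ref{pr:lin}}
Here $\psi_t=\N(m_t,1)$ with $m_1=\frac23U_0$ and $m_2=\frac49U_0+\frac23U_1$, where $U_0$ and $U_1$ are independent maxima of $M$ standard normal variables. Since $f$ is bounded,
\[
\E[(\wt_t^{(1)})^2|\F_{t-1}]\le C\int\exp\big(-2x^2+(x-m_t)^2/2\big)\,dx=C'\exp(2m_t^2/3).
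\]
Each $m_t$ is the maximum of finitely many centered normal variables with variance at most $52/81<3/4$. So the right side has finite mean.

On the other hand, $m_2/\sqrt{2\log M}\to10/9$ in probability. Hence $M\psi_2\to0$ uniformly on $[-R,R]$, in probability, for every $R$. With probability tending to one, no particle at time $2$ lies in this interval. The remaining particles contribute to $\Zh_2$ a mean of at most $Z_2I_2(\one\{|x|>R\})$, which tends to zero as $R\to\infty$. \qed

\pf{Proof of Proposition~\ref{pr:top}}
Call a sequence of events \emph{likely} if their probabilities tend to one. We show by induction that the centers selected at time $t$ are likely to lie in a fixed ball. Once this is known up to time $t$, each $\psi_s$ with $s\le t$ is likely to exceed a fixed positive function. Theorem~\ref{th:weak} then applies at horizon $t$.

Assume the claim before time $t$, and let $A$ be the unit ball. The mass $\psi_{t-1}(A)$ is likely to exceed a positive constant. Since $K=o(M)$, Hoeffding's inequality shows that $A$ is likely to contain at least $K$ particles at time $t-1$. Also $\Ih_{t-1}(\one_A)\to I_{t-1}(\one_A)>0$. By positivity and continuity, there is a $c_1>0$ such that the centers of these particles are likely to satisfy $n_t\ge c_1$.

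For any ball $A'$ and any $z$,
\[
n_t(z)\le(\sup g_t)\Big\{\sup_{x\in A'}q(z-a(x))+(\sup q)\,\Ih_{t-1}(1-\one_{A'})\Big\}.
\]
Choose $A'$ large and then $R$ large. The right side is then likely to be below $c_1$ for all $|z|>R$. So the $K$ selected centers are likely to have norm at most $R$. \qed

\pf{Proof of Proposition~\ref{pr:sv}}
The induction step in the last proof also works when ``likely'' means that the exceptional probabilities are summable, provided that $\Ih_{t-1}$ is strongly consistent on bounded functions. Suppose that $\Ih_0,\dots,\Ih_{T-1}$ have this property. Then, for some $R$, the centers of $\psi_1,\dots,\psi_T$ lie in $[-R,R]$ outside events of summable probability. Replace any proposal with a center outside this interval by $\N(0,1)$. This does not affect strong consistency up to time $T$. After the replacement, we always have
\begin{equation}\label{eq:env}
\exp(-R|x|-R^2/2)\le\frac{\psi_t(x)}{\N(x;0,1)}\le\exp(R|x|),\qquad0\le t\le T .
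\end{equation}

\emph{The case $\phi<2/3$.} We prove strong consistency of $\Zh_T$ and of $\Ih_T$ on bounded functions by induction on $T$. The case $T=0$ is Hoeffding's inequality, and in the induction step we may assume \eqref{eq:env}. Put $\gamma=5/(9(1-\phi^2))<1$, choose $v\in(\gamma,1)$, and let $r_t=\N(0,v)$. Then $\psi_t\ge cr_t$ for some $c>0$. Since the $g_t$ are bounded, $\pi_B$ is at most a constant times the prior density $\N(0,\Sigma_B)$. So \eqref{eq:renyi} holds if
\[
\lambda_{\max}(\Sigma_B)<(k+1)v,\qquad k=|B|.
\]
The prior covariance of $x_s$ and $x_t$ lies in $[0,\phi^{|s-t|}/(1-\phi^2)]$. Thus $\Sigma_B\le\gamma A_k$ entrywise, where $A_k$ is the $k\times k$ matrix with entries $\frac95(\frac23)^{|i-j|}$. By the Perron--Frobenius theorem, it suffices to check that $\lambda_{\max}(A_k)\le k+1$. For $k=1,2,4$, the largest row sums are $9/5$, $3$ and $5$. Beyond $k=4$, the largest row sum grows by at most $4/5$ per step. For $k=3$,
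\[
A_3(6,7,6)^\top=(24,27,24)^\top\le4\,(6,7,6)^\top .
\]
Theorem~\ref{th:renyi}(a) completes the induction.

\emph{The case $\phi>2/3$.} For $T\ge2$, put $b_T=b$ and $b_t=(2/3)^{T-1-t}b$ for $t<T$. Define
\[
\mathcal J=b_0^2+\sum_{t=1}^T(b_t-\phi b_{t-1})^2
=b^2\Big\{\Big(\frac49\Big)^{T-1}+\Big(1-\frac{2\phi}3\Big)^2\sum_{j=0}^{T-2}\Big(\frac49\Big)^j+(1-\phi)^2\Big\}.
\]
As $T\to\infty$, the expression in braces tends to $\frac95(1-2\phi/3)^2+(1-\phi)^2$. This limit equals $2/3$ at $\phi=2/3$ and is strictly decreasing on $[2/3,1]$. Fix $T$ so that the expression is below $2/3$. For $\phi=1$ we take $T=2$, which gives $5/9$. Then choose $b>1$ with $b^2$ slightly below $3/2$, so that
\begin{equation}\label{eq:choice}
\mathcal J<2(b^2-1)<1 .
\end{equation}

Suppose that $\Zh_1,\dots,\Zh_T$ are all strongly consistent. Theorem~\ref{th:strong} with $V_t\equiv1$ gives the same for the $\Ih_t$, so we may assume \eqref{eq:env}. Let $J_t=b_t\sqrt{2\log M}+[0,1]$. Uniformly on $J_0\times\dots\times J_T$, with deterministic error bounds,
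\[
\psi_t(x_t)=M^{-b_t^2+o(1)},\qquad g_t(x_t)=M^{o(1)},\qquad p(x_{0:T},y_{1:T})=M^{-\mathcal J+o(1)}.
\]
For $t\le T-2$ we have $b_t<1$. Given the past, $\nu_t(J_t)$ then has mean one and variance at most $M^{b_t^2-1+o(1)}\to0$. So $\nu_t(J_t)\ge1/2$ with conditional probability tending to one. For $t\in\{T-1,T\}$, the interval $J_t$ contains a particle with conditional probability $M^{1-b^2+o(1)}$, and in that case $\nu_t(J_t)\ge M^{b^2-1+o(1)}$. By \eqref{eq:path},
\[
\PP\big(\Zh_T\ge M^{2(b^2-1)-\mathcal J+o(1)}\big)\ge M^{-2(b^2-1)+o(1)}.
\]
By \eqref{eq:choice}, the level tends to infinity and the probabilities are not summable. This contradicts the strong consistency of $\Zh_T$. \qed

\begin{thebibliography}{99}\small
\bibitem[Aitchison(2019)]{aitchison} L.~Aitchison. Tensor Monte Carlo: particle methods for the GPU era. \emph{NeurIPS}, 2019.
\bibitem[Andrieu et~al.(2010)]{adh} C.~Andrieu, A.~Doucet and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72, 2010.
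\bibitem[Beh et~al.(2026)]{beh} J.~Beh, E.~Flayac, J.~Morio and F.~Simatos. Consistency considerations for rare-event importance sampling. arXiv:2611.10094, 2026.
\bibitem[Branchini and Elvira(2021)]{be} N.~Branchini and V.~Elvira. Optimized auxiliary particle filters: adapting mixture proposals via convex optimization. \emph{UAI}, PMLR 161:1289--1299, 2021.
\bibitem[C\'erou et~al.(2011)]{cerou} F.~C\'erou, P.~Del Moral and A.~Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 2011.
\bibitem[Chatterjee and Diaconis(2018)]{cd} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem[Crucinio and Johansen(2023)]{cj} F.~R. Crucinio and A.~M. Johansen. Properties of marginal sequential Monte Carlo methods. \emph{Statist. Probab. Lett.}, 203:109914, 2023.
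\bibitem[Del Moral(2004)]{delmoral} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem[Del Moral et~al.(2026)]{dgj} P.~Del Moral, M.~Gerber and A.~Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman--Kac particle models. arXiv:2612.36283, 2026.
\bibitem[Douc and Moulines(2008)]{douc} R.~Douc and E.~Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. \emph{Ann. Statist.}, 36, 2008.
\bibitem[Erd\H{o}s(1949)]{erdos} P.~Erd\H{o}s. On a theorem of Hsu and Robbins. \emph{Ann. Math. Statist.}, 20, 1949.
\bibitem[Golowich et~al.(2026)]{golowich} N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J. Foster and A.~Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
\bibitem[Gordon et~al.(1993)]{gordon} N.~Gordon, D.~Salmond and A.~Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. \emph{IEE Proc. F}, 140, 1993.
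\bibitem[Hesterberg(1995)]{hest} T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37, 1995.
\bibitem[Hitczenko and Montgomery-Smith(2001)]{hms} P.~Hitczenko and S.~Montgomery-Smith. Measuring the magnitude of sums of independent random variables. \emph{Ann. Probab.}, 29, 2001.
\bibitem[Hsu and Robbins(1947)]{hsu} P.~L. Hsu and H.~Robbins. Complete convergence and the law of large numbers. \emph{Proc. Natl. Acad. Sci. USA}, 33, 1947.
\bibitem[Jacod and Shiryaev(2003)]{js} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd edition. Springer, 2003.
\bibitem[Klaas et~al.(2005)]{klaas} M.~Klaas, N.~de Freitas and A.~Doucet. Toward practical $N^2$ Monte Carlo: the marginal particle filter. \emph{UAI}, 2005.
\bibitem[Kokic(1987)]{kokic} P.~N. Kokic. Rates of convergence in the strong law of large numbers for degenerate $U$-statistics. \emph{Statist. Probab. Lett.}, 5, 1987.
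\bibitem[Kuntz et~al.(2022)]{kuntz} J.~Kuntz, F.~R. Crucinio and A.~M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Stat. Comput.}, 32, 2022.
\bibitem[Lai et~al.(2022)]{lai} J.~Lai, J.~Domke and D.~Sheldon. Variational marginal particle filters. \emph{AISTATS}, PMLR 151:875--895, 2022.
\bibitem[Lyons et~al.(1995)]{lpp} R.~Lyons, R.~Pemantle and Y.~Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.}, 23, 1995.
\bibitem[Mbalawata and S\"arkk\"a(2014)]{ms} I.~S. Mbalawata and S.~S\"arkk\"a. Moment conditions for convergence of particle filters with unbounded importance weights. arXiv:1403.6585, 2014.
\bibitem[Nagaev(1972)]{nagaev} S.~V. Nagaev. On necessary and sufficient conditions for the strong law of large numbers. \emph{Theory Probab. Appl.}, 17, 1972.
\bibitem[Pitt and Shephard(1999)]{pitt} M.~K. Pitt and N.~Shephard. Filtering via simulation: auxiliary particle filters. \emph{J. Amer. Statist. Assoc.}, 94, 1999.
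\end{thebibliography}

\end{document}
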